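# Sharper Rates and Minimax Lower Bounds for Sparse Density Matrix Estimation in Quantum Homodyne Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum homodyne tomography recovers an infinite density matrix from quadrature measurements. For ideal detectors, Wang and Xu (2015) obtained a convergence rate over matrices whose rows decay with exponent $\alpha>0$ and are $\ell_\delta$-sparse, $0\le\delta<1$. They asked whether the rate is optimal. We show that under the spectral norm it can be improved by a power of the sample size for every $\delta>0$, using an estimator that does not depend on $\alpha$ or $\delta$. Lower bounds show that, up to logarithmic factors, this estimator is minimax under the spectral norm when $\alpha\ge1$ or $\delta\le1/4$, and under the matrix $\ell_1$ norm for all $\alpha$ and $\delta$.

**Key words and phrases:** Adaptive estimation, density matrix, minimax rate, quantum tomography, sparsity, spectral norm.

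## 1. Introduction

The state of a mode of light is described by an infinite density matrix. Homodyne detection yields independent observations whose distribution depends linearly on this matrix. Recovering the state is therefore both an inverse problem and a problem of large matrix estimation.

Artiles, Gill, and Guţă (2005) proved consistency of several estimators. Guţă and Artiles (2007) and Butucea, Guţă, and Artiles (2007) developed minimax theory for the Wigner function. Kahn (2009) and Alquier, Meziani, and Peyré (2013) studied entry-dependent thresholds under the Frobenius norm. Gandhari et al. (2022) applied the matrix Bernstein inequality, which bounds the spectral error on the first $N$ rows and columns by $N^{7/6}n^{-1/2}$ up to logarithms. For Pauli measurements on finite systems, Cai et al. (2016) found minimax rates under sparsity.

The closest work is Wang and Xu (2015). Under conditions A1 and A2 below, their Theorem 1 gives a thresholding estimator with error

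$$O_P\big(n^{-2\alpha(1-\delta)/(4\alpha+1-\delta)}[\log n]^{(3-\delta)/2}\big) \tag{1.1}$$

in the spectral and matrix $\ell_1$ norms. Its truncation size depends on $\alpha$ and $\delta$. They left open the optimal rate and the choice of truncation.

This paper works under the same conditions. We construct one estimator, free of $\alpha$ and $\delta$, that improves the spectral norm exponent in (1.1) whenever $\delta>0$. We determine the minimax exponent under the spectral norm when $\alpha\ge1$ or $\delta\le1/4$, and under the $\ell_1$ norm in all cases. For example, at $\alpha=1$ and $\delta=1/2$, the rate in (1.1) is $n^{-2/9}$ and the minimax spectral rate is $n^{-1/3}$, up to logarithms. For $\alpha<1$ and $\delta>1/4$ we improve the spectral rate but do not determine the optimal one.

Section 2 recalls the model. Section 3 gives the estimator and the theorems, and Section 4 lists what remains open. All proofs of the theorems are in the Appendix.

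## 2. Brief Review on Homodyne Measurement

Let $e_0,e_1,\dots$ be the orthonormal Hermite functions. A density matrix $\rho=(\rho_{j\ell})_{j,\ell\ge0}$ is Hermitian, positive semi-definite and of unit trace. Write $*$ for the conjugate transpose and put $\mathbf e(x,\phi)=(e_j(x)e^{ij\phi})_{j\ge0}$.

We observe $n$ independent copies $(X_k,\phi_k)$ of $(X,\phi)$. The phase $\phi$ is uniform on $[0,\pi]$, and $X$ has conditional density

$$g_\rho(x|\phi)=\mathbf e^*\rho\,\mathbf e=\sum_{j,\ell}\rho_{j\ell}e_j(x)e_\ell(x)e^{-i(j-\ell)\phi}.$$

The map $\rho\mapsto g_\rho$ is linear and preserves positivity. Replacing $(X,\phi)$ by $(-X,\phi+\pi)$ with probability $1/2$ gives an equivalent experiment with the same conditional density. We therefore take $\phi$ uniform on $[0,2\pi)$.

## 3. Density Matrix Estimation

### 3.1. Pattern functions

Let $\mathcal L_j^d(y)=\{j!/(j+d)!\}^{1/2}y^{d/2}e^{-y/2}L_j^d(y)$ be the Laguerre functions. For each $d\ge 0$ they are orthonormal on $(0,\infty)$, and

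$$\int e^{itx}e_j(x)e_{j+d}(x)\,dx=(i\,\mathrm{sign}\,t)^d\,\mathcal L_j^d(t^2/2). \tag{3.1}$$

The pattern function $f_{j\ell}$ is obtained from $e_je_\ell$ by the Fourier multiplier $\pi|t|$. Equivalently (Leonhardt (1997)),

$$f_{j\ell}(x)=\mathrm{p.v.}\int (e_je_\ell)'(x-t)\,\frac{dt}{t}. \tag{3.2}$$

Put $F(x,\phi)=(f_{j\ell}(x)e^{i(j-\ell)\phi})_{j,\ell}$ and $F_k=F(X_k,\phi_k)$. The entries of $\bar\rho=n^{-1}\sum_kF_k$ are unbiased for those of $\rho$.

### 3.2. Estimation

For a matrix $M$, let $\|M\|_2$ be the spectral norm, $\|M\|_1$ the largest absolute column sum, and $\|M\|_\infty$ the largest absolute row sum. Put $\|M\|_\diamond=\max(\|M\|_1,\|M\|_\infty)$, and recall that $\|M\|_2^2\le\|M\|_1\|M\|_\infty$.

For dyadic $p=1,2,4,\dots$, let $I_p=\{p-1,\dots,2p-2\}$. We treat each block $I_q\times I_p$ with $q\le p\le n^2$ separately. In the following steps all matrices are restricted to that block, and

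$$\sigma=(p/q)^{1/4}n^{-1/2},\qquad \varpi=\sigma\log^3n .$$

1. Threshold the entries: $\tilde\rho_{j\ell}=\bar\rho_{j\ell}\,1(|\bar\rho_{j\ell}|\ge2\varpi)$.

2. For dyadic $a\le q$ and $b\le p$, define
$$U_a=\{u:\|u\|_2\le1,\ \|u\|_\infty\le a^{-1/2}\},\qquad V_b=\{v:\|v\|_2\le1,\ \|v\|_1\le b^{1/2}\},$$
and $[M]_{ab}=\sup\{|u^*Mv|:u\in U_a,\ v\in V_b\}$. With $E_\epsilon$ denoting the average over independent random signs $\epsilon_k$, set
$$\hat t_{ab}=\log^2 n\,\Big\{E_\epsilon\Big[\frac1n\sum_k\epsilon_kF_k\Big]_{ab}+\frac1n\sup_{x,\phi}[F(x,\phi)]_{ab}\Big\}.$$

3. Let $\hat\rho$ minimize $\|M-\tilde\rho\|_\diamond$ subject to
$$\max_{j,\ell}|M_{j\ell}-\bar\rho_{j\ell}|\le\varpi,\qquad [M-\bar\rho]_{ab}\le\hat t_{ab}\quad\text{for all }a,b. \tag{3.3}$$

The set (3.3) is compact and convex and contains $\bar\rho$. Ties are broken by taking the smallest Frobenius norm. Finally, we replace diagonal blocks by their Hermitian parts, fill in the lower blocks by conjugate transposition, and set all other entries to zero.

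Minimizing a norm over a confidence set follows the idea of the Dantzig selector (Candès and Tao (2007)). The radii are empirical Rademacher averages, as in Bartlett, Bousquet, and Mendelson (2005).

### 3.3. Asymptotic theory

Fix $\alpha>0$, $0\le\delta<1$, $C_1>0$, $C_2\ge2$, and a function $\pi(p)$ with $1\le\pi(p)\le\log(ep)$. Let $\mathcal S$ be the class of density matrices that satisfy the following for all integers $p\ge1$, where $0^0=0$.

**A1.** $\ \sup_j\sum_{\ell\ge p}|\rho_{j\ell}|\le C_1p^{-\alpha}$ and $\sup_{j\ge p}\sum_{\ell}|\rho_{j\ell}|\le C_1p^{-\alpha}$.

**A2.** $\ \max_{j<p}\sum_{\ell<p}|\rho_{j\ell}|^\delta\le C_2\pi(p)$.

These are the conditions of Wang and Xu (2015), with indices starting from zero. Define

$$\gamma=\min\Big\{\frac{\delta}{1-\delta},\frac1\alpha\Big\},\qquad \theta_1=\frac1{2\alpha}+2\gamma,\qquad \theta_3=\frac1{2\alpha}+\frac{3\gamma}2,$$

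$$\theta_2=\frac1{2\alpha}+\gamma\quad\text{if }2\alpha\gamma\le1,\qquad \theta_2=\frac{1+2\alpha\gamma}{2\alpha+2\alpha\gamma-1}\quad\text{if }2\alpha\gamma>1 .$$

**Theorem 1.** *There is a constant $C=C(\alpha,\delta,C_1,C_2)$ such that, for all large $n$,*

$$\sup_{\rho\in\mathcal S}E\|\hat\rho-\rho\|_1\le n^{-1/(2+\theta_1)}\log^Cn,\qquad \sup_{\rho\in\mathcal S}E\|\hat\rho-\rho\|_2\le n^{-1/(2+\theta_3)}\log^Cn. \tag{3.4}$$

*If $\alpha\ge1$ or $\delta\le1/4$, then moreover*

$$\sup_{\rho\in\mathcal S}E\|\hat\rho-\rho\|_2\le n^{-1/(2+\theta_2)}\log^Cn. \tag{3.5}$$

**Theorem 2.** *There is a constant $c>0$ such that, for all large $n$, every estimator $\check\rho$ satisfies*

$$\sup_{\rho\in\mathcal S}E\|\check\rho-\rho\|_1\ge c\,n^{-1/(2+\theta_1)}.$$

*If $\alpha\ge1$ or $\delta\le1/3$, every estimator also satisfies*

$$\sup_{\rho\in\mathcal S}E\|\check\rho-\rho\|_2\ge c\,n^{-1/(2+\theta_2)}.$$

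Thus the minimax risk is $n^{-r}$ up to logarithms, with $r$ as in Table 1.

**Table 1.** Minimax exponents. The spectral norm column requires $\alpha\ge1$ or $\delta\le1/4$.

| Range of $\delta$ | Spectral norm | $\ell_1$ norm |
|---|---|---|
| $\delta\le\frac1{1+2\alpha}$ | $\frac{2\alpha(1-\delta)}{4\alpha+1-\delta-2\alpha\delta}$ | $\frac{2\alpha(1-\delta)}{4\alpha+1-\delta}$ |
| $\frac1{1+2\alpha}\le\delta\le\frac1{1+\alpha}$ | $\frac{2\alpha-1+\delta}{4\alpha-1+\delta+2\alpha\delta}$ | $\frac{2\alpha(1-\delta)}{4\alpha+1-\delta}$ |
| $\delta\ge\frac1{1+\alpha}$ | $\frac{2\alpha+1}{4\alpha+5}$ | $\frac{2\alpha}{4\alpha+5}$ |

The exponent in (1.1) is $1/(2+\theta)$ with $\theta=1/(2\alpha)+2\delta/(1-\delta)$. This $\theta$ exceeds $\theta_3\ge\theta_2$ whenever $\delta>0$. Combining A1 with the bound of Gandhari et al. (2022) gives $\theta=7/(3\alpha)$, which also exceeds $\theta_3$. On the other hand, Theorem 2 shows that the exponent in (1.1) is optimal in the spectral norm at $\delta=0$, and in the $\ell_1$ norm for $\delta\le1/(1+\alpha)$.

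The improvement has two sources. First, the noise level of an entry depends on the ratio $p/q$, so it is large only in blocks with few rows. Second, many entries below the threshold can produce a large spectral error in such a block only by lining up along a common direction. Step 3 detects and removes this error.

### 3.4. Semi-positive definite estimator

As in Theorem 2 of Wang and Xu (2015), projection preserves the rates. The estimator $\hat\rho$ is supported on the first $N$ indices, where $n^2\le N<2n^2$. Let $\rho^+$ be a nearest density matrix with this support, in the norm of interest. Truncating $\rho$ and spreading the lost trace evenly over the diagonal gives such a matrix within $C_1N^{-\alpha}+N^{-1}$ of $\rho$. Hence

$$\|\rho^+-\rho\|\le2\|\hat\rho-\rho\|+C_1N^{-\alpha}+N^{-1},$$

and $\rho^+$ has the same rate as $\hat\rho$ in that norm.

## 4. Concluding Remarks

Several questions remain. We have not determined the logarithmic factors, and all results assume ideal detection. For $\alpha<1$ and $\delta>1/4$, the spectral bounds do not match. There the upper bound holds with $\theta_3$, while Theorem 2 and monotonicity in $\delta$ give a lower bound with $1/(2\alpha)+\min(\gamma,1/2)$.

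Step 3 is a convex program, but we do not claim that it can be solved in polynomial time. The proof shows that Step 1 alone attains (3.4). It would be useful to attain (3.5) with a comparably simple procedure.

## Appendix: Proofs

Throughout, $n$ is large, and $C,c$ are positive constants depending only on $\alpha,\delta,C_1,C_2$. We write $A\lessapprox B$ for $A\le CB\log^Cn$. We often use the fact that a Hermitian matrix is bounded above by the diagonal matrix of its absolute row sums.

Let $\delta_0=1/(1+\alpha)$. By A1 and Hölder's inequality,
$$\sum_{\ell\in I_p}|\rho_{j\ell}|^{\delta_0}\le p^{1-\delta_0}(Cp^{-\alpha})^{\delta_0}\le C.$$
So A1 implies A2 with exponent $\delta_0$ and $\pi(p)=\log(ep)$. Also, $\mathcal S$ increases with $\delta$, since $|\rho_{j\ell}|\le1$. It therefore suffices to prove both theorems for $\delta\le\delta_0$, and from now on $\gamma=\delta/(1-\delta)\le1/\alpha$.

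### A.1. Second moment bounds

Put $r_j=\sqrt{2j+1}$. We use the classical estimates (Muckenhoupt (1970))

$$e_j(x)^2\le C(1+|r_j^2-x^2|)^{-1/2},\qquad |e_j(x)|\le Ce^{-cx^2}\ \text{ if }x^2\ge2r_j^2, \tag{A.1}$$

together with the derivative identity and Mehler's formula,

$$e_j'=\sqrt{\tfrac j2}\,e_{j-1}-\sqrt{\tfrac{j+1}2}\,e_{j+1},\qquad \sum_jt^je_j(x)^2=\frac{\exp\{-x^2\frac{1-t}{1+t}\}}{\sqrt{\pi(1-t^2)}}. \tag{A.2}$$

They imply

$$\sum_{j<M}e_j(x)^2\le C\sqrt M,\qquad e_j'(x)^2\le Cr_j. \tag{A.3}$$

For the first bound, take $t=M/(M+1)$. For the second, recall that $e_j''=(x^2-r_j^2)e_j$. The function $e_j'^2+(r_j^2-x^2)e_j^2$ has derivative $-2xe_j^2$ and is at most $Cr_j$ at zero, which covers $|x|\le r_j$. Beyond $r_j$, the function $|e_j|$ is convex and tends to zero, so $|e_j'|$ decreases.

Let $\Lambda=160\log n$. Let $\eta$ be independent of $(X,\phi)$, with density $1/(\Lambda|t|)$ on $n^{-40}<|t|<n^{40}$, and put $Y=X-\eta$. For $j,\ell<2n^2$ we have $\|(e_je_\ell)''\|_\infty\le Cn^2$ and $\|(e_je_\ell)'\|_2\le Cn$. Truncating the integral in (3.2) thus gives, entrywise and uniformly in $(x,\phi)$,

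$$F(x,\phi)=\Lambda\,E_\eta\big\{\mathrm{sign}(\eta)\,(\mathbf e\,\mathbf e'^*+\mathbf e'\mathbf e^*)(x-\eta,\phi)\big\}+O(n^{-19}), \tag{A.4}$$

where $\mathbf e'=\partial_x\mathbf e$. The remainder is negligible in everything below.

Let $\omega_j(x)=(1+r_j\,\big||x|-r_j\big|)^{-1/2}$, so that $e_j^2\le C\omega_j$. The average of $(1+|\cdot|)^{-1/2}$ over any interval is at most a constant times its value at the centre. The same holds for $\omega_j$, which is the maximum of two translates of a dilate of that function. The density of $\eta$ is dominated by a mixture of centred uniform densities with total mass at most $2$. Hence

$$E\,e_j(x-\eta)^2\le C\omega_j(x),\qquad E\,e_j(\eta/\sqrt2)^2\le C/r_j. \tag{A.5}$$

**Lemma 1.** *Let $\rho$ be any density matrix, and put $c_j=\sum_m\rho_{mm}/(1+|r_m-r_j|)$.*

*(a) $E\,e_j(Y)^2\le C\log(j+2)/r_j$.*

*(b) For every finitely supported $u$,*
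$$E|u^*\mathbf e(Y,\phi)|^2\le C\sum_jc_j|u_j|^2,\qquad E|u^*\mathbf e'(Y,\phi)|^2\le C\sum_jr_j^2c_j|u_j|^2 .$$

*Proof.* (a) The density of $X$ is $\sum_m\rho_{mm}e_m^2$. By (A.5), it suffices to bound $\int e_m^2\omega_j$ uniformly in $m$. Outside the set $r_j/2\le|x|\le3r_j/2$ we have $\omega_j\le C/r_j$. On that set, (A.1) gives $e_m^2\le C(1+r_j\big||x|-r_m\big|)^{-1/2}$. The Cauchy–Schwarz inequality then bounds the integral over the set by $C\log(j+2)/r_j$.

(b) By linearity and continuity we may take $\rho=\psi\psi^*$ with $\psi$ finitely supported. Let $\Psi(x_1,x_2)=\sum_{m,j}\bar\psi_m\bar u_je_m(x_1)e_j(x_2)$. In the usual beam splitter coordinates $z_\pm=(x_1\pm x_2)/\sqrt2$, write $\Psi=\sum_{k,h}\Psi_{kh}e_k(z_+)e_h(z_-)$. The rotation preserves total degree, so

$$\psi^*\mathbf e(x_1,\phi)\cdot u^*\mathbf e(x_2,\phi)=\sum_{k,h}\Psi_{kh}e^{i(k+h)\phi}e_k(z_+)e_h(z_-).$$

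Set $x_2=x_1-\eta$. Integrate the squared modulus over $x_1$, and average over $\phi$ and $\eta$. By (A.5),

$$E|u^*\mathbf e(Y,\phi)|^2=\frac1{\sqrt2}\sum_{k,h}|\Psi_{kh}|^2E\,e_h(\eta/\sqrt2)^2\le C\langle\Psi,H^{-1/2}\Psi\rangle, \tag{A.6}$$

where $H$ multiplies $\Psi_{kh}$ by $2h+1$.

In terms of the lowering operators $A_1,A_2$ of the two variables, $H=(A_1-A_2)^*(A_1-A_2)+1$. This operator preserves the finite dimensional spaces of fixed total degree. In the basis $e_m\otimes e_j$, the matrix $A_1^*A_2+A_2^*A_1$ has absolute row sums
$$\sqrt{(m+1)j}+\sqrt{m(j+1)}\le r_mr_j.$$
Therefore
$$H\ge\mathrm{diag}(m+j+1-r_mr_j)=\mathrm{diag}\{(r_m-r_j)^2/2\}.$$
Since also $H\ge1$, we get $H\ge\frac14\mathrm{diag}\{1+(r_m-r_j)^2\}$. The function $t^{-1/2}$ is operator decreasing, so (A.6) gives the first inequality. The second follows from the first, (A.2), and $c_{j\pm1}\le2c_j$. ∎

### A.2. The confidence set

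The next lemma adapts the chaining argument of Rudelson and Vershynin (2008).

**Lemma 2.** *Let $(\xi_k,\zeta_k)$, $k\le n$, be independent copies of a pair $(\xi,\zeta)$ of random vectors of dimensions at most $n^2$, and let $1\le a,b\le n$. Suppose that $\|\xi\|_2^2\lessapprox a$ and $\|\zeta\|_\infty\lessapprox1$ almost surely, and that $\|E\xi\xi^*\|_2+\|E\zeta\zeta^*\|_2\lessapprox1$. Then*

$$E\sup_{\|u\|_2\le1,\ v\in V_b}\Big|\frac1n\sum_k\epsilon_k\,u^*\xi_k\zeta_k^*v\Big|\lessapprox\sqrt{\frac{a+b}n}.$$

*The conclusion also holds with $V_b$ replaced by the Euclidean unit ball, if $\|\zeta\|_\infty\lessapprox1$ is replaced by $\|\zeta\|_2^2\lessapprox b$.*

*Proof.* After rescaling, the hypotheses hold with $\le$ in place of $\lessapprox$. For $z=(u,v)$, put $w_k(z)=u^*\xi_k+v^*\zeta_k$, and define
$$S=E\sup_z\Big|\sum_k\epsilon_k|w_k(z)|^2\Big|,\qquad Q^2=\sup_z\sum_k|w_k(z)|^2.$$
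By polarization, the quantity to be bounded is at most $S/n$. Symmetrization gives $EQ^2\le4n+2S$.

We use two covering bounds for the seminorm $\max_{k\le n}|z^*y_k|$ on $\mathbb C^D$.

- The log covering number of the $\ell_2$ unit ball at radius $t$ is at most $Ct^{-2}\max_k\|y_k\|_2^2\log(2n)$. This is the dual Sudakov inequality (Ledoux and Talagrand (1991, Sec. 3.3)).
- For the $\ell_1$ unit ball it is at most $Ct^{-2}\max_k\|y_k\|_\infty^2\log(2n)\log(2D)$. This is Maurey's bound; see Rudelson and Vershynin (2008).

Condition on the vectors, and let $d(z,z')=\max_k|w_k(z)-w_k(z')|$. Under $d$, the index set has diameter at most $4\sqrt n$ and log covering numbers at most $C(a+b)t^{-2}\log^2n$. The process defining $S$ is sub-Gaussian for the metric $2Qd$, and its increments never exceed $2Q\sqrt n\,d$. Dudley's bound, stopped at $d=n^{-1/2}$, gives

$$S\le C\sqrt{a+b}\,\log^2n\;EQ\le C\sqrt{a+b}\,\log^2n\,\sqrt{4n+2S}.$$

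Since $a+b\le2n$, it follows that $S\lessapprox\sqrt{n(a+b)}$. ∎

On a block $I_q\times I_p$, define
$$t_{ab}=E\Big[\frac1n\sum_k\epsilon_kF_k\Big]_{ab}+\frac1n\sup_{x,\phi}[F(x,\phi)]_{ab}.$$

**Lemma 3.** *Let $\rho\in\mathcal S$.*

*(i) If $\alpha\ge1$ and $p\le n$, then $t_{ab}\lessapprox\sigma\sqrt{q+b}$.*

*(ii) Let $\alpha<1$ and $\nu=\min(\delta,1-\alpha)$. If $q,b\le n$ and*
$$16q\log^2n\le p^{1-2\nu}, \tag{A.7}$$
*then $t_{ab}\lessapprox\sigma\sqrt{q+qb/a}$.*

*Proof.* Evaluate $\mathbf e$ and $\mathbf e'$ at $(Y,\phi)$. Let $\xi^0=q^{1/4}\mathbf e$ and $\xi^1=q^{-1/4}\mathbf e'$, restricted to $I_q$. Let $\zeta^0=p^{1/4}\mathbf e$ and $\zeta^1=p^{-1/4}\mathbf e'$, restricted to $I_p$. By (A.4) and Jensen's inequality, it suffices to bound $t_{ab}$ with $F$ replaced by

$$(p/q)^{1/4}\xi^0\zeta^{1*}+(q/p)^{1/4}\xi^1\zeta^{0*}. \tag{A.8}$$

Here the sign of $\eta$ is absorbed in the $\epsilon_k$, and $\Lambda\lessapprox1$. By (A.3), for $h=0,1$,
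$$\|\xi^h\|_2^2\le Cq,\qquad \|\zeta^h\|_2^2\le Cp,\qquad \|\zeta^1\|_\infty\le C.$$
By Lemma 1(b), each of the four vectors has second moment matrix at most $C\,\mathrm{diag}(r_jc_j)$.

(i) Here $\rho_{mm}\le C/(m+1)$. Indices with $r_m\notin[r_j/2,2r_j]$ contribute at most $C/r_j$ to $c_j$. For the others, $\rho_{mm}\le C/r_j^2$ and $|r_m-r_j|\ge|m-j|/(2r_j)$. Summing gives $r_jc_j\le C\log(j+2)$.

The first form of Lemma 2 bounds the Rademacher average of the first term of (A.8) by $\sigma\sqrt{q+b}$, up to logarithms. The second form bounds that of the second term by $(q/p)^{1/4}\sqrt{p/n}=\sigma\sqrt q$. The supremum term in $t_{ab}$ is
$$\lessapprox n^{-1}(p/q)^{1/4}(\sqrt{qb}+q)\le C\sigma\sqrt{q+b}.$$

(ii) Let $\chi=1(|Y|\le\sqrt q\log n)$. When $\chi=0$, (A.1) and (A.2) make (A.8) smaller than any power of $1/n$. We may therefore replace $\zeta^h$ by $\chi\zeta^h$. When $\chi=1$ we have $|Y|\le\sqrt p/4$, so $\|\chi\zeta^h\|_\infty\le C$ for both values of $h$.

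We claim that $E|\chi\,v^*\zeta^h|^2\lessapprox1$ for unit vectors $v$. Let $J=\{m:p/4\le m\le8p\}$, and let $\rho_J$ and $\rho_{J^c}$ be the compressions of $\rho$ to $J$ and its complement. Since $\rho\le2(\rho_J+\rho_{J^c})$, we may treat them separately. For $m\notin J$ and $\ell\in I_p$ we have $|r_m-r_\ell|\ge c\sqrt p$. By Lemma 1(b), $\rho_{J^c}$ contributes at most $C$.

Next, $\rho_J\le\mathrm{diag}(\lambda_m)_{m\in J}$ with $\lambda_m=\sum_{m'\in J}|\rho_{mm'}|$. Condition A1 gives $\sum\lambda_m\le Cp^{1-\alpha}$. Since $|\rho_{mm'}|\le\max(\rho_{mm},\rho_{m'm'})$, condition A2 and Hölder's inequality give
$$\sum_{m\in J}\lambda_m\le2C_2\pi(8p+1)\sum_{m\in J}\rho_{mm}^{1-\delta}\lessapprox p^\delta.$$
Thus $\sum\lambda_m\lessapprox p^\nu$. The finite measure that $\mathrm{diag}(\lambda_m)$ induces on $(Y,\phi)$ is a product measure. By (A.5), its $Y$-density is $\lessapprox p^{\nu-1/2}$ on $|y|\le\sqrt p/4$. Averaging over $\phi$ removes the cross terms of $|v^*\zeta^h|^2$. Hence $\rho_J$ contributes $\lessapprox\sqrt q\,p^{\nu-1/2}\le1$, which proves the claim.

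The points $r_j$, $j\in I_q$, are at least $cq^{-1/2}$ apart. Consequently $\sum_{j\in I_q}r_jc_j\lessapprox q$. Put $D=\mathrm{diag}(1+ar_jc_j/q)_{j\in I_q}$. Then $\|D^{1/2}u\|_2\lessapprox1$ for $u\in U_a$. The vector $\xi=\sqrt{a/q}\,D^{-1/2}\xi^h$ satisfies
$$\|\xi\|_2^2\le Ca,\qquad \|E\xi\xi^*\|_2\le C,\qquad u^*\xi^h=\sqrt{q/a}\,(D^{1/2}u)^*\xi .$$
By Lemma 2, each term of (A.8) has Rademacher average $\lessapprox\sigma\sqrt{q/a}\,\sqrt{a+b}$. The supremum term is $\lessapprox n^{-1}(p/q)^{1/4}\sqrt{qb}\le\sigma\sqrt q$. ∎

**Lemma 4.** *With probability at least $1-n^{-5}$, on every block and for all $a,b$,*
$$\max_{j,\ell}|\bar\rho_{j\ell}-\rho_{j\ell}|\le\varpi,\qquad [\bar\rho-\rho]_{ab}\le\hat t_{ab}\lessapprox t_{ab}.$$

*Proof.* By (A.3), (A.4) and Lemma 1(a), each entry of $F$ is bounded by $Cp^{1/4}\log n$ and has second moment at most $C(p/q)^{1/2}\log^3n$. Since $q\le n^2$, Bernstein's inequality gives $|\bar\rho_{j\ell}-\rho_{j\ell}|\le C\sigma\log^2n$ outside an event of probability $n^{-10}$. There are at most $4n^4$ entries.

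Now consider the symmetric class of functions $f=\mathrm{Re}(u^*Fv)$ with $u\in U_a$ and $v\in V_b$. Let $B$ be its uniform bound and $V=\sup Ef^2$. Let $T$ and $\hat T$ be its expected and conditional Rademacher averages. By Theorem 2.1 and Lemma A.4 of Bartlett, Bousquet, and Mendelson (2005), with probability at least $1-3e^{-x}$,

$$[\bar\rho-\rho]_{ab}\le C\Big(T+\sqrt{\frac{Vx}n}+\frac{Bx}n\Big),\qquad T\le2\hat T+\frac{CBx}n,\qquad \hat T\le2T+\frac{CBx}n .$$

If $nEf^2\ge B^2$, the fourth moment of $\sum_k\epsilon_kf(X_k,\phi_k)$ is at most $4(nEf^2)^2$. By Hölder's inequality its first absolute moment is then at least $\sqrt{nEf^2}/2$. It follows that $\sqrt{V/n}\le2T+B/n$. Take $x=6\log n$ and apply a union bound over the $O(\log^4n)$ choices of $(q,p,a,b)$. ∎

### A.3. Proof of Theorem 1

We always have $\|\hat\rho-\rho\|_1\le n^3$, so we may work on the event of Lemma 4. Entries outside the blocks contribute at most $C_1n^{-2\alpha}$, which is smaller than each claimed rate. There are $O(\log^2n)$ blocks. It therefore suffices to bound $\Delta=\hat\rho-\rho$ on one block, before taking Hermitian parts.

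*Bounds valid on every block.* Thresholding gives $|\tilde\rho_{j\ell}-\rho_{j\ell}|\le3\min(|\rho_{j\ell}|,\varpi)$. The true block satisfies (3.3). By A1 and A2,

$$\|\Delta\|_\diamond\le2\|\tilde\rho-\rho\|_\diamond\lessapprox R:=\min(p^{-\alpha},\sigma^{1-\delta}).$$

Also $|\Delta_{j\ell}|\le2\varpi$ and $[\Delta]_{ab}\lessapprox t_{ab}$. Note that $\sigma^2\sqrt q=\sqrt p/n$ and $p\le R^{-1/\alpha}$. Hence
$$R^{2+2\gamma}\le\sigma^2\le R^{-1/(2\alpha)}/n,$$
which proves the $\ell_1$ bound.

Put $\mathcal E=\|\Delta\|_2\lessapprox R$. Each column has $q$ entries, so $\mathcal E^2\lessapprox Rq\sigma$ and $\mathcal E\lessapprox\sigma^{1-\delta/2}\sqrt q$. Multiplying by $\mathcal E^{1+3\gamma/2}\lessapprox\sigma^{1+\delta/2}$ gives $\mathcal E^{2+3\gamma/2}\lessapprox\sqrt p/n$. Since $\mathcal E^{1/(2\alpha)}\lessapprox p^{-1/2}$, this completes the proof of (3.4).

*A better bound.* Suppose that $\alpha\ge1$ and $p\le n$, or that $\alpha<1$ and (A.7) holds. We claim that

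$$\mathcal E^2\lessapprox R\sigma\sqrt q. \tag{A.9}$$

This is clear if $\sigma\sqrt q\ge R$. So assume $\sigma\sqrt q<R\le1$, which forces $q<n$.

Split a unit vector $u$ into pieces $u^{(a)}$, for dyadic $a\le q$, where $u^{(a)}$ keeps the entries ranked $a,\dots,2a-1$ in decreasing modulus. Then $u^{(a)}\in U_a$ and $\|u^{(a)}\|_1\le\sqrt a$. Split a unit vector $v$ in the same way, so that $v^{(b)}\in V_b$ and $\|v^{(b)}\|_\infty\le b^{-1/2}$. For each pair,

$$|u^{(a)*}\Delta v^{(b)}|\le\|u^{(a)}\|_1\|\Delta\|_\infty\|v^{(b)}\|_\infty\lessapprox R\sqrt{a/b}.$$

If $b>n$, the right side is at most $\sigma\sqrt q$. If $b\le n$, Lemma 3 also gives
$$|u^{(a)*}\Delta v^{(b)}|\lessapprox\sigma\sqrt q+\sigma\sqrt{qb/a}.$$
The smaller of $R\sqrt{a/b}$ and $\sigma\sqrt{qb/a}$ is at most their geometric mean $(R\sigma\sqrt q)^{1/2}$, and so is $\sigma\sqrt q$. Summing over the $O(\log^2n)$ pairs proves (A.9).

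By (A.9), $\mathcal E^2\lessapprox\sigma^{2-\delta}\sqrt q$. Multiplying by $\mathcal E^\gamma\lessapprox\sigma^\delta$ and $\mathcal E^{1/(2\alpha)}\lessapprox p^{-1/2}$ gives

$$\mathcal E^{2+\gamma+1/(2\alpha)}\lessapprox1/n. \tag{A.10}$$

*The case $\alpha\ge1$.* Blocks with $p>n$ have $\mathcal E\lessapprox1/n$. For $p\le n$, (A.10) gives (3.5) when $2\alpha\gamma\le1$. In addition, Lemma 3(i) gives $\mathcal E=[\Delta]_{1p}\lessapprox\sigma\sqrt p$. Combining this with (A.9), using each of the two bounds on $R$, yields

$$\mathcal E^3\lessapprox p^{1-\alpha}/n,\qquad \mathcal E^{2+\delta}\lessapprox p^{(1+\delta)/2}/n.$$

Raise these to the powers $(1+\delta)/2$ and $\alpha-1$, and multiply. The result is $\mathcal E^{2+\theta}\lessapprox1/n$ with
$$\theta=\frac{1-\delta+2\alpha\delta}{2\alpha-1+\delta}=\frac{1+2\alpha\gamma}{2\alpha+2\alpha\gamma-1}.$$
This gives (3.5) when $2\alpha\gamma>1$.

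*The case $\alpha<1$, $\delta\le1/4$.* Here $\theta_2=\gamma+1/(2\alpha)$, and (A.10) covers the blocks satisfying (A.7). On the other blocks, $\sigma^2\lessapprox p^\nu/n$, so $R^{2+2\gamma+\nu/\alpha}\lessapprox1/n$. As a function of $\alpha$, the quantity $\alpha\gamma+\min(\delta,1-\alpha)$ is largest at $\alpha=1-\delta$, where it equals $2\delta\le1/2$. Thus $2\gamma+\nu/\alpha\le\theta_2$, and (3.5) follows. ∎

### A.4. Proof of Theorem 2

We place random mixtures inside Assouad's argument, as Cai and Zhou (2012) did for covariance matrices. The base state includes a mixture of thermal states, as in Butucea, Guţă, and Artiles (2007). Its quadrature density decays polynomially, so the perturbations must be concentrated near $x=0$. Short, smoothly weighted segments of a diagonal have this property.

Let $\beta=\lceil\alpha\rceil+1$. Fix a smooth function $w:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to one on $[1/4,3/4]$. For an integer $s\ge1$, put $w_h=w((h-1/2)/s)$, $h=1,\dots,s$. Then $\sum_hw_h\ge s/3$.

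**Lemma 5.** *Let $p$ be large and $s^2\le p$. Let $d$ and $j_0$ be integers with $p\le d\le6p$ and $s^2\le j_0-\beta-1\le2s^2$. Then $G=\sum_{h=1}^sw_he_{j_0+h}e_{j_0+h+d}$ satisfies*
$$\int(1+x^2)^\beta G(x)^2\,dx\le Cs/\sqrt p.$$

*Proof.* The raising and lowering relations give
$$x(e_je_\ell)'=\sqrt{j\ell}\,e_{j-1}e_{\ell-1}-\sqrt{(j+1)(\ell+1)}\,e_{j+1}e_{\ell+1}.$$
Write $G=\sum_jW(j)e_je_{j+d}$ with $W(t)=w((t-j_0-1/2)/s)$, and put $\mu(t)=\sqrt{t(t+d)}$. The operator $x\partial_x$ replaces $W(t)$ by

$$\mu(t+1)\{W(t+1)-W(t-1)\}+\{\mu(t+1)-\mu(t)\}W(t-1).$$

During $\beta$ applications the support stays in $[s^2,Cs^2]$. On that interval $|\mu^{(k)}|\le C_k\sqrt p\,s^{1-2k}$. So each application preserves bounds of the form $|W^{(k)}|\le C_kBs^{-k}$, $k\ge0$, with $B$ multiplied by $\sqrt p$. Since $\partial_x^kx^k=(x\partial_x+1)\cdots(x\partial_x+k)$, we obtain for $0\le k\le\beta$

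$$\partial_x^k(x^kG)=\sum_jW_k(j)e_je_{j+d},\qquad \sum_jW_k(j)^2\le Cp^ks, \tag{A.11}$$

where only indices $j\le J:=4p$ occur.

Let $\mathcal P_d$ be the span of $\mathcal L_0^d,\dots,\mathcal L_J^d$. The function $\mathcal L_j^d$ is an eigenfunction of $-\partial_y\,y\,\partial_y+y/4+d^2/(4y)$ with eigenvalue $j+(d+1)/2$. Hence, for real $f\in\mathcal P_d$,
$$\int\frac{f^2}y\le\frac{4J+2d+2}{d^2}\int f^2\le\frac Cp\int f^2.$$
Because $y^{-1/2}f\in\mathcal P_{d-1}$, this inequality can be iterated. With Cauchy–Schwarz it gives $\int y^{-k-1/2}f^2\le Cp^{-k-1/2}\int f^2$ for $0\le k\le\beta$.

Apply this to $f=\sum_jW_k(j)\mathcal L_j^d$. By Plancherel's theorem, (3.1) and (A.11),
$$\int x^{2k}G^2\,dx=\frac1\pi\int_0^\infty(2y)^{-k-1/2}f(y)^2\,dy\le Cs/\sqrt p .$$
The cases $k=0$ and $k=\beta$ prove the lemma. ∎

*Parameters.* Fix $0\le\kappa\le\min(\alpha\gamma,\,1-\alpha\gamma,\,\alpha/2)$, and put

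$$p=\big\lceil n^{1/(2\alpha+2\alpha\gamma+1/2-\kappa)}\big\rceil,\quad s=\lfloor p^\kappa\rfloor,\quad K=\lfloor p^{\alpha\gamma}\rfloor,\quad \tau=c_1p^{-\alpha(1+\gamma)},$$

where $c_1<1$ is a small constant. Then $s\le K$, $sK\le p$, and

$$K\tau\le c_1p^{-\alpha},\qquad K\tau^\delta\le1,\qquad s^2K\tau\le c_1,\qquad n\tau^2s\le c_1^2\sqrt p. \tag{A.12}$$

*The prior.* For $k\le s$ and $m\le K$, let $j_k=s^2+\beta+1+(k-1)s$ and $\ell_m=4p+2(m-1)s$. Define the disjoint index sets
$$S=\{j_1+1,\dots,j_1+s^2\},\qquad T_m=\{\ell_m+1,\dots,\ell_m+2s\}.$$
For $o\in\{0,\dots,s-1\}$, let $B_{kmo}$ be the symmetric matrix with entries $w_h$ at $(j_k+h,\ \ell_m+o+h)$ and at the transposed positions, $h=1,\dots,s$, and zeros elsewhere. It lies on the diagonals at distance $d=\ell_m+o-j_k\in[p,6p]$ from the main diagonal. For fixed $m$, distinct pairs $(k,o)$ give distinct values of $d$.

Draw bits $\vartheta_m\in\{0,1\}$ and offsets $o_{km}$ independently and uniformly, and set

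$$\Delta_m=\tau\sum_{k=1}^sB_{k,m,o_{km}},\qquad \rho=\rho^0+2D+\sum_{m=1}^K\vartheta_m\Delta_m .$$

Here $D$ is diagonal, equal to $K\tau$ on $S$, to $s\tau$ on $\bigcup_mT_m$, and to zero elsewhere. Its trace is $3s^2K\tau\le3c_1$. The matrix $\rho^0$ is diagonal with
$$\rho^0_{jj}=c_0\int_0^1t^j(1-t)^{\beta-1}dt\le Cc_0(j+1)^{-\beta},\qquad j\ge1,$$
and $\rho^0_{00}$ is chosen so that $\rho$ has unit trace. We choose $c_0$ small and then $c_1$ small. In particular $\rho^0_{00}\ge c_0$, and Mehler's formula gives

$$g_{\rho^0}(x|\phi)\ge c(1+x^2)^{-\beta}. \tag{A.13}$$

A row indexed by $S$ has at most $K$ nonzero off-diagonal entries, and a row indexed by $T_m$ has at most $s$. All these entries are at most $\tau$. By diagonal dominance, $D$ plus the sum of any subset of the $\Delta_m$ is positive semi-definite. Thus $\rho$ is a density matrix.

The matrix $\rho-\rho^0$ is supported on indices at most $6p$ and has row sums at most $3c_1p^{-\alpha}$. So A1 holds for small $c_0$ and $c_1$. Also $\sum_\ell|\rho_{j\ell}|^\delta\le1+K\tau^\delta\le2$, so A2 holds. Hence $\rho\in\mathcal S$.

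*Testing one bit.* Fix $m$, and condition on all bits and offsets belonging to $m'\ne m$. Write $\rho$ as a sum of two positive semi-definite matrices,
$$\rho=(\rho^0+D+\vartheta_m\Delta_m)+\Big(D+\sum_{m'\ne m}\vartheta_{m'}\Delta_{m'}\Big).$$
This represents the law of an observation as a mixture of two components. Reveal the component of each observation, which can only increase total variation distances.

Given the offsets, the likelihood ratio of $\vartheta_m=1$ to $\vartheta_m=0$ for one observation is $1+g_{\Delta_m}/g_{\rho^0+D}$ on the first component and $1$ on the second. Consider the inner product
$$\langle g,g'\rangle=\iint \frac{g\,g'}{g_{\rho^0+D}}\,dx\,\frac{d\phi}{2\pi},$$
whose weight does not depend on $\phi$. The function $g_{\tau B_{kmo}}$ equals $2\tau G(x)\cos(d\phi)$, with $G$ as in Lemma 5. These functions integrate to zero and are orthogonal for distinct $(k,o)$. By Lemma 5, (A.12) and (A.13), each has squared norm at most $C\tau^2s/\sqrt p\le1/(2n)$.

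Let $\Delta_m'$ be built from an independent copy $(o'_{km})_k$ of the offsets. The chi-square divergence between the laws of the labelled sample under $\vartheta_m=1$ and $\vartheta_m=0$ satisfies

$$1+\chi^2=E\big(1+\langle g_{\Delta_m},g_{\Delta_m'}\rangle\big)^n\le E\exp\big(\tfrac12\#\{k:o_{km}=o'_{km}\}\big)=\Big(1+\frac{\sqrt e-1}s\Big)^s<2.$$

Their total variation distance is therefore at most $1/2$.

*The risk.* Put $Z_m(M)=\sum_{\ell\in T_m}\sum_{j\in S}M_{\ell j}$. Then $Z_m(\rho)=\vartheta_m\tau s\sum_hw_h$, whatever the offsets. Its two values differ by at least $\tau s^2/3$. By the testing bound, every estimator has $E|Z_m(\check\rho-\rho)|\ge\tau s^2/12$ under the prior. Moreover,
$$\sum_m|Z_m(M)|\le\min\big\{s^2\|M\|_1,\ s\sqrt{2sK}\,\|M\|_2\big\}.$$
Summing over $m$ gives

$$\sup_{\rho\in\mathcal S}E\|\check\rho-\rho\|_1\ge cK\tau,\qquad \sup_{\rho\in\mathcal S}E\|\check\rho-\rho\|_2\ge c\,\tau\sqrt{sK}.$$

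For the $\ell_1$ norm, take $\kappa=0$. Then $K\tau\asymp p^{-\alpha}\asymp n^{-1/(2+\theta_1)}$.

For the spectral norm, take $\kappa=\min(\alpha\gamma,1-\alpha\gamma)$. This is at most $\alpha/2$ when $\alpha\ge1$ or $\delta\le1/3$.

- If $2\alpha\gamma\le1$, then $\tau\sqrt{sK}\asymp p^{-\alpha}$ and $n\asymp p^{2\alpha+\alpha\gamma+1/2}$.
- If $2\alpha\gamma>1$, then $\tau\sqrt{sK}\asymp p^{1/2-\alpha-\alpha\gamma}$ and $n\asymp p^{2\alpha+3\alpha\gamma-1/2}$.

In both cases $\tau\sqrt{sK}\asymp n^{-1/(2+\theta_2)}$. ∎
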